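\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\oigap}{\mathrm{OIGap}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}

\title{Defensive Generation with a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
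Farina and Perdomo showed that one can efficiently generate multiclass, scalar, and vector outcomes that are indistinguishable from an adversarial sequence, with error $\cO(\sqrt T)$ against each test in a reproducing kernel Hilbert space. We give a short, self-contained proof of their theorem, including its constants and running time. The original proof solves an expected variational inequality in each round by running the ellipsoid method, invoking duality, and solving a second convex program. We replace these steps with one loop, based on the method of simplices of Yamnitsky and Levin. The loop is correct because barycentric coordinates sum to one. No minimax theorem or linear or semidefinite programming is used.
\end{abstract}

\section{Introduction}

One way to evaluate a generative model is to ask whether a test can tell its samples from real outcomes. This is the idea of outcome indistinguishability \cite{oi}. Farina and Perdomo \cite{dg} proved that a learner can pass infinitely many such tests at once, online, with no assumption on how the outcomes arise. Their algorithm, Defensive Generation, has error of order $\sqrt T$ after $T$ rounds.

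The error analysis is a brief calculation, provided that in each round the learner can find a distribution that solves an \emph{expected variational inequality} (EVI). The real work lies in finding that distribution quickly, and in converting forecast moments into a distribution over outcomes. Existing proofs rely on general results of convex optimization for both tasks.

In this paper, we do both directly. We keep a simplex and attach a finite measure to each facet. An explicit update shrinks the simplex, which forces the measures to become heavy. Once they are heavy, their normalized sum solves the EVI.

\subsection{Overview of Results}

The protocol is that of \cite{dg}. In round $t$, the Learner observes a context $x_t$ and chooses a distribution $\cD_t$ over vectors of statistics. It draws $p_t\sim\cD_t$ and announces a distribution $\mu_{p_t}$ over the outcome space $\cY$ that has those statistics. Nature then reveals $y_t\in\cY$.

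\begin{definition}
The indistinguishability gap of a test $f$ is
\[
\oigap_T(f)=\bigg|\sum_{t=1}^T\E_{p\sim\cD_t}\Big[f(x_t,p,y_t)-\E_{\yt\sim\mu_p}f(x_t,p,\yt)\Big]\bigg|.
\]
\end{definition}

The tests have the form $f(x,p,y)=h(x,p)^\top s(y)$. Here $s(y)$ is a fixed vector of statistics, $p=\E_{\mu_p}[s(\yt)]$, and $h$ belongs to a vector-valued reproducing kernel Hilbert space (RKHS) $\cH$ with a bounded kernel.

\begin{theorem}[Informal; Theorems 1 and 3 of \cite{dg}]
There is an online algorithm with $\oigap_T(f)=\cO(\|h\|_\cH\sqrt T)$ for all such tests in each of the following settings.
\begin{enumerate}
\item \underline{Multiclass outcomes.} $\cY=[d]$, and $p$ is the whole distribution.
\item \underline{Scalar outcomes.} $\cY=[-1,1]$, and $p$ lists the first $d$ moments.
\item \underline{Vector outcomes.} $\cY$ is the unit ball of $\R^d$, and $p$ lists the first and second moments. If $p$ is only the mean, $\cY$ can be any convex body with an efficient separation oracle.
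\end{enumerate}
Round $t$ takes time $\cO(\poly(d)\log t)$ when the kernel is given by $\poly(d)$ features. For a general kernel, it takes time $\cO(\poly(d)\,t\log^2t)$.
\end{theorem}

Theorem~\ref{thm:main} is the formal version. The two running times correspond to the two cases of \cite[Proposition 3]{dg}. We count exact arithmetic operations and oracle calls. The moment samplers also use square roots and one symmetric eigendecomposition per round, which we count as polynomial-time operations, as \cite{dg} does.

\subsection{Example Application}

\paragraph{Generating the Next Token.} Let $x_t$ be a text prefix over a vocabulary of $d$ tokens. Let $\phi(x,p)\in\R^r$ be any embedding of the prefix and the forecast with $\|\phi\|_2\le1$. It need not be continuous in $p$. By Corollary~\ref{cor:multi}, the test that assigns token $y$ the score $(A\phi(x,p))_y$ has gap at most $2\|A\|_F\sqrt T$, for all matrices $A$ at once. Round $t$ takes at most $\lceil5d^3\ln(1+2t)\rceil$ iterations, each of which evaluates $\phi$ and solves two linear systems.

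\subsection{Related Work}

Outcome indistinguishability was introduced in \cite{oi} and extended beyond binary outcomes in \cite{beyond}. We keep the reduction to multicalibration used in \cite{dg}, together with its potential argument. That argument comes from defensive forecasting \cite{vts,kernel} and goes back to Blackwell \cite{blackwell}. Randomized forecasts satisfying an EVI appear in \cite{hart}.

The fast EVI solver in \cite{dg} is due to Zhang et al.\ \cite{evi}, building on the ellipsoid-against-hope method \cite{pr,fp}. A later paper of Farina and Perdomo \cite{blackbox} derives the error bound from a general regret reduction, but imports the same solver. Both papers also describe a simple solver based on no-regret learning. Its cost is polynomial in the inverse accuracy, so it does not give the running time above.

The geometric step of our solver is a version of the method of simplices of Yamnitsky and Levin \cite{yl}, who already represent facets as nonnegative combinations of constraints. Extracting dual weights from a cutting-plane method is also an established idea. It has been done with a backward pass \cite{nor,rn}, with an auxiliary linear program \cite{ggd}, and by maintaining a certified quadratic form \cite{bt,dvz}. Our observation is that the barycentric coordinates of the simplex already certify the EVI, and that the total weight gives a stopping rule. We have not seen this argument elsewhere. It takes order $d^3$ iterations per bit of accuracy, where the first phase of the ellipsoid approach takes order $d^2$.

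For scalar moments, we use the classical Hankel criterion \cite{cf} and the eigenvalue form of Gauss quadrature \cite{gw}. For the ball, we use the distribution constructed in \cite[Algorithm 3]{dg}. We prove what we need about both.

\section{Technical Overview}

Given a convex set $\cZ$ and a bounded map $S:\cZ\to\R^d$, the EVI asks for a distribution $\cD$ on $\cZ$ with
\begin{equation}\label{eq:evi}\tag{EVI}
\E_{p\sim\cD}\big[S(p)^\top(z-p)\big]\le\eps\qquad\text{for all }z\in\cZ.
\end{equation}
Call the affine function $z\mapsto S(p)^\top(z-p)$ the \emph{cut} at $p$. After dividing by $\eps$, the task is to find a nonnegative combination of cuts that has total weight $1/\eps$ and is at most $1$ on $\cZ$.

The ellipsoid approach first collects cuts, then proves by duality that suitable weights exist, and finally optimizes to find them. We keep a combination that is at most $1$ at all times, and make its weight grow. The combination is split into parts, each bounded by one barycentric coordinate of a simplex. These coordinates sum to $1$, which gives the upper bound. If the total weight is small, no coordinate can be very negative on $\cZ$, so a modest enlargement of the simplex covers $\cZ$. Shrinking the simplex geometrically therefore makes the weight grow exponentially.

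A second simplification concerns moments. The solver can cut through a boundary point of $\cZ$ just as it cuts through an exterior point. We therefore need distributions only for moment vectors that pass a strict positive definiteness test. For scalar outcomes, such a distribution is the spectral measure of a self-adjoint operator. This replaces the Positivstellensatz, semidefinite programs, optimality conditions, and linear program of \cite[Appendix B]{dg}.

\section{High-Dimensional Multicalibration with a Simplex}\label{sec:mc}

Let $\cZ\subset\R^d$ be compact and convex, with diameter $D$ and dimension $n\ge1$. Points, affine functions, and volumes are all taken in its affine hull. We are given an $n$-dimensional simplex $\Delta_0\supseteq\cZ$, and we write
\[
\kappa=(\vol\Delta_0/\vol\cZ)^{1/n}.
\]
Only $\ln\kappa$ enters the running time. The usual regularity assumption, made in \cite[Section 3]{dg} and spelled out in \cite{blackbox}, is that $\cZ$ contains a ball of radius $\rho$ and lies in a known ball of radius $R$. The regular simplex circumscribed about the outer ball then has $\kappa\le nR/\rho$.

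A \emph{separation oracle} takes a point $p$ and either accepts it, which it may do only if $p\in\cZ$, or returns an affine function $u\not\equiv0$ with $u(p)=0$ and $u\ge0$ on $\cZ$. An ordinary separation oracle has this form once its hyperplane is translated to pass through $p$.

Let $\Gamma$ be the matrix-valued kernel of $\cH$, with $\|\Gamma\|_{\mathrm{op}}\le G$ everywhere and $G>0$. By the reproducing property, there are linear maps $\Phi(x,p):\R^d\to\cH$ with
\[
h(x,p)^\top\theta=\langle h,\Phi(x,p)\theta\rangle_\cH,
\qquad
\Gamma((x,p),(x',p'))=\Phi(x,p)^*\Phi(x',p').
\]
In particular, $\|\Phi(x,p)(z-p)\|_\cH\le D\sqrt G$ for $z,p\in\cZ$.

Suppose Nature reveals targets $z_t\in\cZ$. Define the error of round $t$ and the running error by
\[
v_t=\E_{p\sim\cD_t}\Phi(x_t,p)(z_t-p),\qquad M_t=v_1+\dots+v_t.
\]
Defensive forecasting chooses $\cD_t$ to solve \eqref{eq:evi} with tolerance $\eps_t$ for the map
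\begin{equation}\label{eq:S}
S_t(p)=\Phi(x_t,p)^*M_{t-1}=\sum_{\tau<t}\E_{q\sim\cD_\tau}\Gamma((x_t,p),(x_\tau,q))(z_\tau-q).
\end{equation}
Taking $z=z_t$ in \eqref{eq:evi} gives $\langle M_{t-1},v_t\rangle_\cH\le\eps_t$, so $\|M_t\|_\cH^2\le\|M_{t-1}\|_\cH^2+\|v_t\|_\cH^2+2\eps_t$. By Jensen's inequality,
\[
\sum_{t=1}^T\|v_t\|_\cH^2\le V_T:=\sum_{t=1}^T\E_{p\sim\cD_t}(z_t-p)^\top\Gamma((x_t,p),(x_t,p))(z_t-p)\le D^2GT.
\]
Summing over $t$ and applying Cauchy--Schwarz proves the standard guarantee.

\begin{proposition}\label{prop:mc}
For every sequence $(x_t,z_t)$ and every $h\in\cH$,
\[
\bigg|\sum_{t=1}^T\E_{p\sim\cD_t}h(x_t,p)^\top(z_t-p)\bigg|=|\langle h,M_T\rangle_\cH|\le\|h\|_\cH\sqrt{V_T+2\textstyle\sum_{t\le T}\eps_t}.
\]
\end{proposition}

\paragraph{Solving the EVI in One Loop.} The barycentric coordinates of a simplex $\Delta$ are the affine functions $\ell_0,\dots,\ell_n$ such that $\ell_i$ is $1$ at vertex $i$ and $0$ at the other vertices. They form a basis of the affine functions and sum to $1$. Each equals $1/(n+1)$ at the centroid, and $\Delta$ is the set where all are nonnegative.

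Algorithm~\ref{alg:evi} pairs each $\ell_i$ with a finitely supported nonnegative measure $\nu_i$ on $\cZ$. We write $|\nu_i|$ for its mass and $\delta_p$ for the unit mass at $p$.

\begin{algorithm}[ht]
\caption{Solving an EVI with a Simplex}\label{alg:evi}
\begin{algorithmic}[1]
\State Let $\ell_0,\dots,\ell_n$ be the barycentric coordinates of $\Delta_0$, and set $\nu_0=\dots=\nu_n=0$
\While{$W:=\sum_i|\nu_i|<1/\eps$}
\State Query the oracle at the centroid $p$ of $\Delta=\{z:\ell_i(z)\ge0\text{ for all }i\}$
\State If it accepts, set $u(z)=S(p)^\top(z-p)$; otherwise, let $u$ be its answer
\State If $u\equiv0$, \textbf{return} $\delta_p$\label{line:early}
\State Write $\eta u=\sum_i\alpha_i\ell_i$, with $\eta>0$ chosen so that the positive $\alpha_i$ sum to $1/(2n)$
\State For every $i$, multiply both $\ell_i$ and $\nu_i$ by $1-\alpha_i$\label{line:scale}
\State Pick $j$ maximizing $\alpha_j$. Add $\eta u$ to $\ell_j$ and, if $p$ was accepted, add $\eta\delta_p$ to $\nu_j$\label{line:add}
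\EndWhile
\State \textbf{return} $\cD=\frac1W\sum_i\nu_i$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:evi}
Let $B,\eps>0$, and suppose $|S(p)^\top(z-p)|\le B$ for all $p,z\in\cZ$. Algorithm~\ref{alg:evi} returns a solution of \eqref{eq:evi} within
\[
K=\big\lceil5n^3\ln\big(\kappa(1+B/\eps)\big)\big\rceil
\]
iterations. The solution has at most $K$ atoms.
\end{proposition}

\begin{proof}
If line~\ref{line:early} returns, then $p$ was accepted and $\delta_p$ is an exact solution. Otherwise, the coefficients of $u$ in the basis $(\ell_i)$ are not all zero. They sum to zero because $u(p)=0$. Hence $\eta$ exists, the negative $\alpha_i$ sum to $-1/(2n)$, and every $1-\alpha_i$ is positive. At most $n$ of the $\alpha_i$ are positive, so $\alpha_j\ge1/(2n^2)$.

\emph{The output is correct.} The algorithm maintains
\begin{equation}\label{eq:inv}
\sum_i\ell_i\equiv1,
\qquad\qquad
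\int S(p)^\top(z-p)\,d\nu_i(p)\le\ell_i(z)\quad\text{for all $i$ and all }z\in\cZ.
\end{equation}
Both hold initially, since $\cZ\subseteq\Delta_0$. Line~\ref{line:scale} subtracts $\eta u$ from $\sum_i\ell_i$, and line~\ref{line:add} adds it back. Line~\ref{line:scale} also multiplies each inequality by a positive number. Line~\ref{line:add} either adds $\eta u(z)$ to both sides of inequality $j$, or adds $\eta u(z)\ge0$ to its right side only. This proves \eqref{eq:inv}. At termination, summing the inequalities gives
\[
\E_{p\sim\cD}\big[S(p)^\top(z-p)\big]\le1/W\le\eps.
\]

\emph{The simplex shrinks.} Use the old functions $(\ell_i)_{i\ne j}$ as coordinates. By the identity in \eqref{eq:inv}, the old set $\Delta$ and the new set $\Delta'$ are the parts of the nonnegative orthant where, respectively,
\[
\sum_{i\ne j}\ell_i\le1\qquad\text{and}\qquad\sum_{i\ne j}(1-\alpha_i)\ell_i\le1.
\]
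Thus $\Delta'$ is again a simplex, the updated functions are its barycentric coordinates, and
\[
\frac{\vol\Delta}{\vol\Delta'}=\frac{\prod_{i=0}^n(1-\alpha_i)}{1-\alpha_j}
\ge\frac{(1-\frac1{2n})(1+\frac1{2n})}{1-\frac1{2n^2}}
\ge1+\frac1{4n^2}\ge e^{1/(5n^2)}.
\]
The first inequality applies $(1-a)(1-b)\ge1-a-b$, valid when $ab\ge0$, separately to the positive and the negative $\alpha_i$.

\emph{The weight grows.} By \eqref{eq:inv}, the functions $\ell_i+B|\nu_i|$ are nonnegative on $\cZ$. They sum to $1+BW$, so the set where all are nonnegative is a copy of $\Delta$ scaled by $1+BW$. After $k$ iterations, therefore,
\[
\vol\cZ\le(1+BW)^n\,e^{-k/(5n^2)}\vol\Delta_0,
\qquad\text{that is,}\qquad
1+BW\ge e^{k/(5n^3)}/\kappa.
\]
At $k=K$, this forces $W\ge1/\eps$. Each iteration creates at most one atom.
\end{proof}

An iteration makes one oracle call and at most one evaluation of $S$. The remaining work is $\cO(d^3)$ arithmetic operations, mainly the two linear systems that give $p$ and the coefficients of $u$. We store each $\nu_i$ as a common scalar times a list of weighted atoms, so that rescaling it takes one multiplication.

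\section{Outcome Indistinguishable Generation}\label{sec:oi}

\paragraph{The Algorithm.} Fix statistics $s:\cY\to\cZ$. A \emph{sampler} maps each point $p$ accepted by the oracle to a distribution $\mu_p$ on $\cY$ with $\E_{\mu_p}[s(\yt)]=p$. In round $t$, run Algorithm~\ref{alg:evi} on the map $S_t$ in \eqref{eq:S}, with $\eps_t=D^2G/2$, to obtain $\cD_t$. Draw $p_t\sim\cD_t$, output $\mu_{p_t}$, and record $z_t=s(y_t)$. This is Defensive Generation with a particular EVI solver.\footnote{Theorem 3 of \cite{dg} allows tolerance $D^2G$, which our solutions also meet. We halve it to account for the factor $2$ in Proposition~\ref{prop:mc}. For an arbitrary solver with tolerance $D^2G$, that proposition gives $\sqrt3$ in place of $\sqrt2$, and this is tight. Take $\cZ=[0,1]$, $p_t=0$, $z_t=1$, and unit features $\Phi(x_t)\in\R^2$ with $\langle\Phi(x_t),M_{t-1}\rangle=1$ for $t\ge2$. Then $\|M_T\|^2=3T-2$.}

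\begin{theorem}\label{thm:main}
Given a separation oracle and a sampler, the algorithm guarantees
\[
\oigap_T(f)\le\|h\|_\cH\sqrt{V_T+D^2GT}\le\|h\|_\cH\sqrt{2D^2GT}
\]
for every sequence $(x_t,y_t)$, every $T$, and every test $f(x,p,y)=h(x,p)^\top s(y)$ with $h\in\cH$.

Round $t$ makes one sampler call and at most $K_t=\lceil5n^3\ln(\kappa(1+2t))\rceil$ oracle calls. Its remaining cost is as follows.
\begin{enumerate}
\item If $\Phi(x,p)$ is an explicit $r\times d$ matrix, it uses $\cO(K_t)$ evaluations of $\Phi$ and $\poly(d)\,rK_t$ operations.
\item In general, it uses at most $tK_t^2$ evaluations of $\Gamma$ and $\poly(d)\,tK_t^2$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\E_{\mu_p}[s(\yt)]=p$, we have
\[
f(x_t,p,y_t)-\E_{\yt\sim\mu_p}f(x_t,p,\yt)=h(x_t,p)^\top(z_t-p).
\]
The bound on the gap is then Proposition~\ref{prop:mc}. Next, $\|M_{t-1}\|_\cH\le tD\sqrt G$ by the triangle inequality. Hence Proposition~\ref{prop:evi} applies with $B=tD^2G$ and $B/\eps_t=2t$. With explicit features, we store $M_t\in\R^r$ and use the first expression in \eqref{eq:S}. Otherwise we use the second, which has at most $tK_t$ terms.
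\end{proof}

Average error $\eps$ over the unit ball of $\cH$ is reached at $T=\lceil2D^2G/\eps^2\rceil$. The total cost is $\widetilde\cO(\poly(d)\,T\min\{r,T\})$, which is the bound of \cite[Proposition 3]{dg}.\footnote{The informal theorems of \cite{dg} quote the logarithmic cost without mentioning features. Some such condition is needed. Suppose a learner sees contexts only through kernel values, at most $q$ per round. Let $x_t$ be independent and uniform on $[4q]$, with $y_t=(-1)^{x_t}$, $s(y)=y$, $\cZ=[-1,1]$, and $\Gamma=1\{x=x'\}$. Condition on the past and the learner's coins. With probability at least $3/4$, every comparison of $x_t$ with an earlier context returns $0$, and the forecast is then a fixed value. Hence $\E[y_tp_t]\le1/2$. The function $h(x)=(-1)^x$ has norm $2\sqrt q$ and expected gap at least $T/2$, so a bound of $\cO(\|h\|_\cH\sqrt T)$ requires $q=\Omega(T)$.} It remains to supply the oracle, the sampler, and $\Delta_0$ for each type of outcome. In every case, $\cZ=\conv s(\cY)$.

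\subsection{Generating Multiclass Outcomes}

Let $\cY=[d]$ with $d\ge2$, and let $s(y)$ be the $y$th standard basis vector. Then $\cZ$ is a simplex of diameter $\sqrt2$, and we take $\Delta_0=\cZ$. The oracle returns $u(z)=z_i-p_i$ if some $p_i$ is negative, and accepts otherwise. The sampler returns $\mu_p=p$. Every test equals $h^\top s$ for $h=(f(\cdot,\cdot,1),\dots,f(\cdot,\cdot,d))$.

\begin{corollary}\label{cor:multi}
For multiclass outcomes, Theorem~\ref{thm:main} holds with $\kappa=1$ and gives $\oigap_T(f)\le2\|h\|_\cH\sqrt{GT}$. If $\Gamma$ is a scalar kernel times the identity, then $\|h\|_\cH^2=\sum_y\|f(\cdot,\cdot,y)\|^2$, with norms taken in the scalar RKHS.
\end{corollary}

\subsection{Generating Scalar Outcomes}

Let $\cY=[-1,1]$ and $s(y)=(1,y,\dots,y^d)$. For odd $d$, Appendix~\ref{app:interval} gives an oracle and a sampler. For even $d$, we carry one extra moment inside the solver. Writing $\pi$ for the map that deletes it, we run Algorithm~\ref{alg:evi} on $p\mapsto(S_t(\pi p),0)$. The image of the output under $\pi$ solves the original EVI, and each atom has a sampler through its lift. The constants $D$ and $G$ are unaffected. Appendix~\ref{app:start} bounds $\kappa$.

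\begin{corollary}
For the first $d$ moments on $[-1,1]$, Theorem~\ref{thm:main} holds with an oracle and a sampler of cost $\poly(d)$, and with $\ln\kappa=\cO(d\log(d+1))$.
\end{corollary}

\subsection{Generating High-Dimensional Outcomes}

If $\cY$ is compact and convex and $s(y)=y$, then $\mu_p=\delta_p$ is a sampler, and Theorem~\ref{thm:main} applies directly.

For second moments, let $\cY$ be the unit ball of $\R^d$, and let $s(y)$ list the $y_i$ and the products $y_iy_j$ with $i\le j$. Then $\|s(y)\|_2^2\le2$, so $D^2\le8$. Appendices~\ref{app:ball} and~\ref{app:start} supply the rest.

\begin{corollary}
For first and second moments on the unit ball, Theorem~\ref{thm:main} holds with an oracle and a sampler of cost $\poly(d)$, and with $\ln\kappa=\cO(\log(d+1))$. It gives $\oigap_T(f)\le4\|h\|_\cH\sqrt{GT}$.
\end{corollary}

\appendix

\section{Details on the Moment Sets}

For a proposed moment vector $p$, let $L_p$ be the linear functional on polynomials that sends $1$ to $1$ and each monomial in $s$ to the corresponding entry of $p$. Call a nonconstant polynomial $g$ a \emph{witness} if $g\ge0$ on $\cY$ and $L_p(g)\le0$. Given a witness, the oracle returns
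\[
u(z)=L_z(g)-L_p(g).
\]
This is a valid answer: $u(p)=0$, and $u(s(y))=g(y)-L_p(g)$ is nonnegative and nonconstant on $\cY$. To find witnesses we use symmetric Gaussian elimination. In cubic time, it either shows that a quadratic form is positive definite or finds a nonzero vector on which the form is at most zero.

\subsection{Moments on the Interval}\label{app:interval}

Let $d=2k+1$, and let $P$ be the space of polynomials of degree at most $k$. Test the two quadratic forms $q\mapsto L_p((1\pm y)q^2)$ on $P$. If one is not positive definite, we obtain a witness $(1\pm y)q^2$. Otherwise we accept. The following construction of $\mu_p$ shows in particular that $p\in\cZ$.

Averaging the two forms shows that $\langle a,b\rangle=L_p(ab)$ is an inner product on $P$. Define the self-adjoint operator $J$ on $P$ by $\langle Ja,b\rangle=L_p(yab)$. The test says that $I\pm J$ are positive definite, so the eigenvalues $\gamma_0,\dots,\gamma_k$ of $J$ lie in $(-1,1)$. Take corresponding orthonormal eigenvectors $e_0,\dots,e_k$ and set
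\[
\mu_p=\sum_{i=0}^k\langle1,e_i\rangle^2\,\delta_{\gamma_i}.
\]
We have $Ja=ya$ whenever $\deg a<k$, so $J^j1=y^j$ for $j\le k$. Write any $0\le m\le d$ as $m=2j+c$, with $j\le k$ and $c\in\{0,1\}$. Then
\[
\int y^m\,d\mu_p=\langle1,J^m1\rangle=\langle y^j,J^cy^j\rangle=L_p(y^m).
\]
So $\mu_p$ has the required moments, and the case $m=0$ shows that it has mass $1$.

\subsection{First and Second Moments on the Ball}\label{app:ball}

Write $p=(v,Q)$ for the proposed mean and second-moment matrix, and let $\Sigma=Q-vv^\top$. If $\Tr Q\ge1$, then $1-\|y\|_2^2$ is a witness. If $a^\top\Sigma a\le0$ for some $a\ne0$, then $(a^\top(y-v))^2$ is a witness.

Otherwise we accept. Write $\Sigma=\sum_i\sigma_iw_iw_i^\top$ with $\sigma_i>0$ and unit vectors $w_i$. Then $c:=1-\|v\|_2^2>\Tr\Sigma=\sum_i\sigma_i$. The line $v+\tau w_i$ meets the unit sphere at the two roots of
\[
\tau^2+2\tau\,v^\top w_i=c,
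\]
which have opposite signs. Let $\tau_i$ be the mean-zero random variable supported on these roots. Taking expectations in the equation gives $\E[\tau_i^2]=c$. The sampler outputs $v+\tau_iw_i$ with probability $\sigma_i/c$ for each $i$, and outputs $v$ with the remaining probability. This distribution lies in the ball and has mean $v$ and covariance $\Sigma$.

\subsection{The Initial Simplex}\label{app:start}

In both cases, $\cY$ is the unit ball of some $\R^b$. Apart from a constant coordinate, $s$ lists the $n$ nonconstant monomials of degree at most some $m$. Hence
\[
\cZ\subseteq[-1,1]^n\subseteq\Delta_0:=\Big\{z:z_i\ge-1\text{ for all }i,\ \sum_iz_i\le n\Big\},
\qquad\vol\Delta_0=\frac{(2n)^n}{n!}.
\]
The grid $\frac1{mb}\{0,\dots,m\}^b$ lies in $\cY$, and no nonzero polynomial of degree at most $m$ vanishes on all of it. Its image under $s$ therefore contains $n+1$ affinely independent points. Their coordinates are integer multiples of $(mb)^{-m}$. Since a nonzero integer determinant has absolute value at least $1$, we get $\vol\cZ\ge(mb)^{-mn}/n!$. Thus $\kappa\le2n(mb)^m$. For the interval, $b=1$ and $m=n\le d+1$. For the ball, $b=d$, $m=2$, and $n=d(d+3)/2$.

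\end{document}
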